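# On Distributed Lossy Coding of Exchangeable Sources: A Bounded Berger–Tung Gap at Regular Distortion Levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $L$ encoders whose finite-alphabet observations are i.i.d. given a hidden $k$-dimensional variable $S$. The decoder forms one reconstruction per encoder, under a distortion measure that may depend on $S$ in a Lipschitz manner. The model is smooth and nondegenerate, with positive conditional probabilities and a compactly supported density for $S$. A distortion level is called regular if every Wyner–Ziv test channel that is optimal at the corresponding slope has nonsingular Fisher information about $S$. At every regular level, we prove that the Berger–Tung sum rate exceeds the rate-distortion function by an amount that stays bounded as $L\to\infty$. The gap is asymptotically at most $\log N$, where $N$ is the largest number of values of $S$ that can produce the same reconstruction statistics. It therefore vanishes when $N=1$, and the constant is best possible when $N=2$. The rate-distortion function is determined up to $o(1)$ for Hamming-type distortion below a threshold independent of $L$, and for quadratic distortion under further uniqueness and identifiability conditions. The method also applies to the symmetric Gaussian model of Zhou et al., in the range where the rate is linear in $L$. There the gap vanishes for positively correlated signals and is bounded for uncorrelated signals.

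**Index Terms.** Asymptotic analysis, Berger–Tung bound, distributed source coding, exchangeable sources, Fisher information.

## I. Introduction

Data collected by many sensors, or by many clients of a learning system, usually contain a shared component and individual fluctuations. A natural model takes the observations to be i.i.d. given a hidden variable $S$. The standard compression method is the quantize-and-bin scheme of Berger and Tung [3]. It is optimal in several special problems [4]–[7] and, as recently shown, for two full-support finite sources at low distortion [8]. In general it can be beaten by codes with algebraic structure [9], [10]. We ask how much can be gained in a large network.

Zhou et al. [1], building on [2], studied this regime for symmetrically correlated Gaussian sources. Below a critical distortion, they expanded the Berger–Tung sum rate into a term linear in $L$, the term $\frac12\log L$, and a constant. Their lower bound can miss both the constant and the logarithmic term, and they asked for techniques that close the gap.

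The same difficulty arises for general sources. Conditioning on $S$, as in the Wagner–Anantharam bound [11], splits the sum rate into $L$ Wyner–Ziv rates and the information that the messages reveal about $S$. In the Berger–Tung scheme this information has the Clarke–Barron form $\frac k2\log L+O(1)$ [12]. A block code might conceivably conceal much of it. Discarding the term gives a converse that is accurate only to $O(\log L)$.

Our main result is that, for smooth finite-alphabet models at regular distortion levels, only a bounded amount can be concealed. The total saving of all $L$ encoders over Berger–Tung coding is thus $O(1)$. It tends to zero when the statistics of the reconstructions determine $S$. The theorem needs neither a particular distortion measure nor a closed form for the optimal test channel.

The proof has two parts. First, we show that a decoder with coarse knowledge of $S$ can nearly recover the posterior that each message would induce if $S$ were known exactly. Second, we use these posteriors to refine its knowledge of $S$ one scale at a time. This requires revealing the observations of a few random encoders, at a cost that is summable over the scales. The second part draws on pinning arguments [13], the difference estimator of survey sampling [14], and Le Cam's one-step estimator [15].

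Section II describes the model and Section III states the results. Sections IV–VII contain the proofs, and Section VIII concludes.

### A. Notation

Logarithms are natural, $\mathrm{KL}$ is relative entropy, and $h_2$ is the binary entropy function. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the $\ell_1$ norm of a vector or the operator norm of a matrix. The sequence $S^n$ without its $i$th entry is $S^{\setminus i}$. The symbols $\overline{\mathbb E}$ and $\overline{\mathbb P}$ include an average over the time index $i$, and $\overline{\mathbb E}_\ell$ also averages over the encoder index $\ell$. Positive constants $c,C$ may change from line to line. They never depend on $L$, the blocklength, or the scale $b$ introduced below.

## II. System Model

Given $S=s\in\mathbb R^k$, the observations $Y_1,\dots,Y_L$ are i.i.d. with law $P_s$ on a finite set $\mathcal Y$. We assume the following.

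- **(A1)** $S$ has a $C^1$ density $\pi$ on $\mathbb R^k$ with compact support $\Theta$ and finite Fisher information.
- **(A2)** $P_s(y)$ is positive and $C^2$ in $s$ on an open convex set containing $\Theta$. On $\Theta$, the map $s\mapsto P_s$ is injective and has a nonsingular Fisher matrix.
- **(A3)** The reconstruction alphabet $\hat{\mathcal X}$ is a compact metric space. The distortion $d(s,y,\hat x)\ge0$ is continuous, and is Lipschitz in $s\in\Theta$ uniformly in $(y,\hat x)$.

A remote target is handled by averaging its distortion given $(S,Y_\ell)$. The source is i.i.d. in time. Encoder $\ell$ sends $M_\ell=\phi_\ell(Y_\ell^n)\in\mathcal M_\ell$, and the decoder computes $\hat X_1^n,\dots,\hat X_L^n$ from $M=(M_1,\dots,M_L)$.

**Definition 1.** The sum rate of a code is $\frac1n\sum_\ell\log|\mathcal M_\ell|$, and its distortion is $\overline{\mathbb E}_\ell\, d(S_i,Y_{\ell,i},\hat X_{\ell,i})$. The rate-distortion function $\mathcal R_L(D)$ is the infimum of all $R$ such that, for every $\iota>0$, some code has sum rate at most $R+\iota$ and distortion at most $D+\iota$.

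The Berger–Tung bound [3], [11] states that
$$\mathcal R_L(D)\le\overline{\mathcal R}_L(D):=\inf I(Y_1,\dots,Y_L;U^L\mid Q).$$
Here $Q$ is independent of the source, each finite-valued $U_\ell$ is generated separately from $(Y_\ell,Q)$, and some functions of $(U^L,Q)$ have average distortion at most $D$. By Carathéodory's theorem it does not matter whether $Q$ is finite. The function $\overline{\mathcal R}_L$ is convex.

### A. Preliminaries

Let $P_Y$ be the marginal law of an observation, and put $w_s(y)=P_s(y)/P_Y(y)$. We identify a test channel $Y\to U$ with the law $\nu$ of the posterior $V=P_{Y|U}(\cdot|U)$. Test channels are then the laws on the probability simplex with mean $P_Y$, and they form a weakly compact set. Given $S=s$, the law of $V$ is $\langle v,w_s\rangle\nu(dv)$. Given $(S,V)=(s,v)$, the law of $Y$ is
$$v^s(y):=v(y)w_s(y)/\langle v,w_s\rangle .$$
The map $v\mapsto v^s$ and its inverse are Lipschitz, uniformly in $s\in\Theta$. Define
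$$\begin{aligned}
\beta(s,v)&:=\min_{\hat x}\sum_y v(y)w_s(y)d(s,y,\hat x), &\qquad \mathsf d(v)&:=\int\beta(s,v)\,\pi(s)\,ds,\\
\mathrm{reg}(s,v,\hat x)&:=\sum_y v^s(y)d(s,y,\hat x)-\frac{\beta(s,v)}{\langle v,w_s\rangle}, & \mathsf r(v)&:=\int\langle v,w_s\rangle\,\mathrm{KL}(v^s\|P_s)\,\pi(s)\,ds .
\end{aligned}$$
The regret $\mathrm{reg}$ is nonnegative, and both $\beta$ and $\mathrm{reg}$ are Lipschitz in $(s,v)$. Since $\mathbb E\,\mathsf r(V)=I(Y;U|S)$, the Wyner–Ziv function [16] with side information $S$ is
$$R_{\rm WZ}(D):=\min\{\mathbb E\,\mathsf r(V):\mathbb E\,\mathsf d(V)\le D\}.$$

Let $e_y$ denote the vertices of the simplex. Put $d_{\min}=\sum_yP_Y(y)\mathsf d(e_y)$ and $d_{\max}=\mathsf d(P_Y)$, and fix $D\in(d_{\min},d_{\max})$. Let $-\mu<0$ be the left derivative of the convex function $R_{\rm WZ}$ at $D$, and set
$$\Phi:=\mathsf r+\mu\,\mathsf d,\qquad F:=\min_\nu\int\Phi\,d\nu=R_{\rm WZ}(D)+\mu D.$$
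The *excess* of $\nu$ is $\int\Phi\,d\nu-F$. We call $\nu$ *optimal* if its excess is zero. The score and Fisher matrix of a test channel are
$$\zeta(s,v):=\nabla_s\log\langle v,w_s\rangle,\qquad J_\nu(s):=\int\zeta(s,v)\zeta(s,v)^T\langle v,w_s\rangle\,\nu(dv).$$
The matrix $J_\nu(s)$ is jointly continuous, and is Lipschitz in $s$ uniformly in $\nu$.

We use three known inequalities.

- *Marton [17].* A law $P$ on $\mathcal Y^n$ and a product law $P'$ have a coupling with expected Hamming distance at most $\sqrt{n\,\mathrm{KL}(P\|P')/2}$.
- *Talagrand [18].* A law $P$ on $\mathbb R^n$ and $P'=\mathcal N(z,\delta I)$ have a coupling with expected squared distance at most $2\delta\,\mathrm{KL}(P\|P')$.
- *Stam [19].* A density on $\mathbb R^k$ with finite variance and Fisher matrix $J$ has entropy at least $-\frac12\log\det(J/2\pi e)$.

## III. Main Results

The following two notions involve only the single-encoder Wyner–Ziv problem.

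**Definition 2.** The level $D$ is *regular* if $J_\nu(s)\succ0$ for every optimal $\nu$ and every $s\in\Theta$.

Let $\mathcal Q(s)$ be the set of laws of $\hat X$ that arise when $V\sim\langle v,w_s\rangle\nu(dv)$ for some optimal $\nu$ and $\mathrm{reg}(s,V,\hat X)=0$ almost surely. The *ambiguity* at $D$ is
$$N(D):=\sup_\lambda\ \#\{s\in\Theta:\lambda\in\mathcal Q(s)\}\in\{1,2,\dots,\infty\}.$$

**Theorem 1 (Gap to the Berger–Tung bound).** Assume (A1)–(A3), and let $D$ be regular.

1. There is a constant $C$ such that, for all sufficiently large $L$,
$$0\le\overline{\mathcal R}_L(D)-\mathcal R_L(D)\le C,\qquad \mathcal R_L(D)\ge LR_{\rm WZ}(D)+\frac k2\log L-C .$$
2. We have
$$\limsup_{L\to\infty}\big[\overline{\mathcal R}_L(D)-\mathcal R_L(D)\big]\le\log N(D).$$

*Proof:* See Section IV.

We call $d$ *Hamming-type* if $\hat{\mathcal X}=\mathcal Y$, $d$ does not depend on $s$, and $d$ vanishes exactly when $\hat x=y$. We call $d$ *quadratic* if $d=|x(s,y)-\hat x|^2$, where $x$ is vector-valued and $C^2$ in $s$ near $\Theta$, and $\hat{\mathcal X}$ is convex and contains $x(\Theta\times\mathcal Y)$. Mean squared error for a remote target $X$ has this form up to an additive constant in $D$, with $x(s,y)=\mathbb E[X|S=s,Y=y]$.

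**Proposition 1.** Assume (A1)–(A3).

1. If $|\mathcal Y|=2$, then $D$ is regular unless $R_{\rm WZ}$ is affine on $[D,d_{\max}]$.
2. Suppose $2\mathsf d(\frac{e_y+e_{y'}}2)>\mathsf d(e_y)+\mathsf d(e_{y'})$ for all $y\ne y'$, so that no two letters can be merged for free. Then every $D$ sufficiently close to $d_{\min}$ is regular.
3. If $d$ is Hamming-type and $D$ is sufficiently small, then $D$ is regular and $N(D)=1$. Moreover, the optimal channel is unique, and its best reconstruction does not depend on $s$.
4. If $d$ is quadratic and $s\mapsto\sum_yP_s(y)x(s,y)$ is injective, then $N(D)=1$.

*Proof:* See Appendix A.

When the optimal channel is unique and $D$ is regular, write $J(s)$ for its Fisher matrix and put
$$\Gamma_L^*:=\frac k2\log\frac L{2\pi e}+h(S)+\frac12\mathbb E\log\det J(S).$$
For quadratic $d$, also put $g(s,v)=\sum_yv^s(y)x(s,y)$ and $G(s)=\mathbb E[\nabla_sg(s,V)^T\nabla_sg(s,V)\mid S=s]$.

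**Theorem 2 (Asymptotic expression of the rate-distortion function).** Assume (A1)–(A3).

1. If $d$ is Hamming-type, there is $D_0>0$ such that, for every fixed $D\in(0,D_0)$,
$$\mathcal R_L(D)=LR_{\rm WZ}(D)+\Gamma_L^*+o(1).$$
2. Let $d$ be quadratic, $D$ regular, and $N(D)=1$. Suppose the optimal channel is unique and the law of its output given $S=s$ determines $s$. Then
$$\mathcal R_L(D)=LR_{\rm WZ}(D)+\Gamma_L^*+\mu\,\mathbb E\,\mathrm{tr}\big(G(S)J(S)^{-1}\big)+o(1).\tag{1}$$

*Proof:* See Section V.

The ambiguity term in Theorem 1 is necessary.

*Example 1:* Let $\mathcal Y=\hat{\mathcal X}=\{0,1\}$, $P_s(1)=s$, and $\Theta=[p,2p]\cup[1-2p,1-p]$ with $0<p<1/8$. Let $\pi$ satisfy (A1) and be symmetric about $1/2$. The target is $Y_\ell\oplus\mathbf 1\{S>1/2\}$, under Hamming distortion. Thus the decoder wants to know which observations take the less likely value.

**Theorem 3 (Sharpness).** In Example 1, every sufficiently small $D>0$ is regular, $N(D)=2$, and
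$$\liminf_{L\to\infty}\big[\overline{\mathcal R}_L(D)-\mathcal R_L(D)\big]\ge\log2-h_2(4p+2D).$$
Hence the constant $\log N(D)$ in Theorem 1 cannot be lowered for $N(D)=2$.

*Proof:* See Section VI.

Finally, consider the Gaussian model of [1], with fixed nonnegative signal and noise correlations. In the notation of [1], assume $\rho_X<1$ and $\rho_Y>0$. Splitting signal and noise into common and individual parts gives
$$Y_\ell/\sqrt{\gamma_Y}=S+W_\ell,\qquad \mathbb E[X_\ell|S,Y_1,\dots,Y_L]=\frac{\gamma_X}{\sqrt{\gamma_Y}}(\xi S+W_\ell),\qquad \xi=\frac{\rho_X(1-\rho_Y)}{(1-\rho_X)\rho_Y}.$$
Here $S\sim\mathcal N(0,\sigma_S^2)$ with $\sigma_S^2=\rho_Y/(1-\rho_Y)$, and the $W_\ell$ are independent standard Gaussians. The residual variance of $X_\ell$ is $d^\infty_{\min}$. The problem is therefore to reproduce $\xi S+W_\ell$ from the observations $S+W_\ell$, with mean squared error $\delta=(D-d_{\min}^\infty)\gamma_Y/\gamma_X^2$. For $0<\delta<1$, the Gaussian Berger–Tung bound is [1, Thm. 4]
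$$\overline{\mathcal R}^{\,\rm G}_L(D)=\frac L2\log\frac1\delta+\frac12\log\big(L\sigma_S^2(1-\delta)\big)+\frac{(1-\delta-\xi)^2}{2\delta(1-\delta)}+O(1/L).\tag{2}$$
This has the form (1), with $J=1-\delta$, $G=(1-\delta-\xi)^2$ and $\mu=1/(2\delta)$.

**Theorem 4 (Gaussian sources).** In this model, let $0<\delta<1$. Then $\overline{\mathcal R}^{\,\rm G}_L(D)-\mathcal R_L(D)$ tends to zero if $\rho_X>0$, and stays bounded if $\rho_X=0$.

*Proof:* See Section VII.

For comparison, the gap in [1, Cor. 1] has a positive limit on an interval of distortions when $0<\xi<1/2$, and is $O(\log L)$ when $\xi=0$.

## IV. Proof of Theorem 1

By regularity and compactness, there are $c_0,\epsilon_0>0$ such that $J_\nu\succeq c_0I$ on $\Theta$ whenever $\nu$ has excess at most $\epsilon_0$. Put $J_\nu^+=J_\nu$ for these $\nu$, and $J_\nu^+=J_\nu+c_0I$ for all others. The following estimates are proved in Appendix B.

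**Lemma 1.**

1. For every $D\in(d_{\min},d_{\max})$, regular or not, $\overline{\mathcal R}_L(D)\le LR_{\rm WZ}(D)+O(L^{2/3})$.
2. Let $U_1,\dots,U_L$ be generated separately from $Y_1,\dots,Y_L$ by finite test channels with average $\nu$. Then
$$I(S;U^L)\le h(S)+\frac12\mathbb E\log\det\frac{LJ^+_\nu(S)}{2\pi e}+CL^{-1/3}.$$

Call a sequence of codes, one for each $L$ and with arbitrary blocklengths, *efficient* if its sum rates and distortions satisfy
$$R_L\le LR_{\rm WZ}(D)+O(L^{2/3}),\qquad D_L\le D+o(1/L).$$
Throughout this section we fix an efficient sequence.

### A. Decomposition of the sum rate

Let $V_{\ell,i}$ be the law of $Y_{\ell,i}$ given $(M_\ell,S^{\setminus i})$. Since $S_i\to Y_{\ell,i}\to(M_\ell,S^{\setminus i})$ is a Markov chain, this is the posterior of a test channel. The law of $Y_{\ell,i}$ given $(M,S^n)$ is $V_{\ell,i}^{S_i}$. Define
$$\begin{aligned}
\tau_\ell&:=\frac1n\mathbb E\,\mathrm{KL}\Big(P_{Y_\ell^n|M_\ell,S^n}\,\Big\|\,\prod_iV_{\ell,i}^{S_i}\Big),\\
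\epsilon_\ell&:=\tau_\ell+\big(\overline{\mathbb E}\,\Phi(V_{\ell,i})-F\big)+\mu\,\overline{\mathbb E}\,\mathrm{reg}(S_i,V_{\ell,i},\hat X_{\ell,i}),\qquad\epsilon:=\frac1L\sum_\ell\epsilon_\ell .
\end{aligned}$$
All three terms of $\epsilon_\ell$ are nonnegative. The messages are independent given $S^n$, and $H(M_\ell|S^n)=I(Y_\ell^n;M_\ell|S^n)$. Therefore
$$R_L\ge\frac1nH(M)=\frac1nI(S^n;M)+\sum_\ell\big(\tau_\ell+\overline{\mathbb E}\,\mathsf r(V_{\ell,i})\big).\tag{3}$$
Since $D_L=\overline{\mathbb E}_\ell[\mathsf d(V_{\ell,i})+\mathrm{reg}(S_i,V_{\ell,i},\hat X_{\ell,i})]$, it follows that
$$R_L\ge LR_{\rm WZ}(D)+\frac1nI(S^n;M)+L\epsilon-o(1).\tag{4}$$
In particular, $\epsilon=O(L^{-1/3})$.

Let $\nu_i$ be the average over $\ell$ of the conditional laws of $V_{\ell,i}$ given $S^{\setminus i}$. It is a random test channel whose mean excess, averaged over $i$, is at most $\epsilon$.

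For $b\in\{1,\frac12,\frac14,\dots\}$, partition $\mathbb R^k$ into dyadic cubes of side $b$. Let $Z_b=(Z_{b,1},\dots,Z_{b,n})$ list the cubes that contain $S_1,\dots,S_n$.

### B. Recovering the posteriors

In this subsection we fix $\ell$ and omit it from $Y$, $V$ and $\hat X$. The posterior $V_i$ is defined using $S^{\setminus i}$. We first show that the encoder nearly knows it.

**Lemma 2.** $\overline{\mathbb E}\,\|V_i-\mathbb E[V_i|Y^n]\|^2\le C\epsilon_\ell$.

*Proof:* Let $S''^n$ be a conditionally independent copy of $S^n$ given $Y^n$, and let $V_i''$ be the posterior computed from $(M_\ell,S''^{\setminus i})$. Append the memoryless channel $Y^n\to S''^n$ to both laws in the definition of $\tau_\ell$. The chain rule gives
$$\mathbb E\,\mathrm{KL}\Big(P_{Y^n|M_\ell,S^n,S''^n}\,\Big\|\,\prod_i(V_i^{S_i})^{S_i''}\Big)\le n\tau_\ell .$$
A divergence from a product law is at least the sum of the marginal divergences. By Pinsker's inequality,
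$$\overline{\mathbb E}\,\big\|P_{Y_i|M_\ell,S^n,S''^n}-(V_i^{S_i})^{S_i''}\big\|^2\le2\tau_\ell .$$
The two reweightings commute, so by symmetry the same bound holds with $V_i''$ in place of $V_i$. Inverting the reweightings gives $\overline{\mathbb E}\|V_i-V_i''\|^2\le C\tau_\ell$. Jensen's inequality finishes the proof. ∎

The next lemma shows that the decoder also nearly knows $V_i$ once it is given $Z_b$. This is not immediate, because $\hat X_i$ may reveal very little about $V_i$.

**Lemma 3.** Let $S'^n$ be a conditionally independent copy of $S^n$ given $(M,Z_b)$, and let $V_i'$ be the posterior computed from $(M_\ell,S'^{\setminus i})$. Then
$$\overline{\mathbb E}\,\|V_i-V_i'\|\le C(\epsilon_\ell+b)^{1/8}.$$

*Proof:* Put $\theta=(\epsilon_\ell+b)^{1/8}$ and $\Delta_i=\|V_i-V_i'\|$. We may assume $\theta\le1$. The cost of using one reconstruction for two posteriors is
$$\kappa(s,v,v'):=2\beta\big(s,\tfrac{v+v'}2\big)-\beta(s,v)-\beta(s,v')\ge0 .$$
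This function is Lipschitz and is at most $C\|v-v'\|$. For any $\hat x$, it is also at most $C[\mathrm{reg}(s,v,\hat x)+\mathrm{reg}(s,v',\hat x)]$. The two copies share the reconstruction $\hat X_i$, and $|S_i-S_i'|\le Cb$. Hence
$$\overline{\mathbb E}\,\kappa(S_i,V_i,V_i')\le C\theta^8.\tag{5}$$
We will show that $\kappa$ is also small at other values of $s$, by bounding
$$p:=\overline{\mathbb E}\int\mathbf 1\{\kappa(s,V_i,V_i')>3\theta^2\}\,\pi(s)\,ds .$$

*Step 1 (merging).* For $\bar v=(v+v')/2$,
$$\mathsf r(v)+\mathsf r(v')-2\mathsf r(\bar v)=\int\big[\langle v,w_s\rangle\mathrm{KL}(v^s\|\bar v^s)+\langle v',w_s\rangle\mathrm{KL}(v'^s\|\bar v^s)\big]\pi(s)\,ds\ge c\|v-v'\|^2.\tag{6}$$
Choose $i$ uniformly, and replace $V_i$ by $(V_i+V_i')/2$ with probability $\omega_i=(\theta/\Delta_i)\mathbf 1\{\Delta_i\ge\theta\}$. The pair $(V_i,V_i')$ is exchangeable, so the result has mean $P_Y$ and is a test channel. Its excess is nonnegative. By exchangeability and (6),
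$$c\,\overline{\mathbb E}[\omega_i\Delta_i^2]\le\epsilon_\ell+\frac\mu2\overline{\mathbb E}\Big[\omega_i\int\kappa(s,V_i,V_i')\pi(s)\,ds\Big]\le C(\theta^2+\theta p).$$
Since $\omega_i\Delta_i^2\ge\theta(\Delta_i-\theta)$, we obtain
$$\overline{\mathbb E}\,\Delta_i\le C(p+\theta).\tag{7}$$

*Step 2 (quantization).* Partition the simplex by a grid of side $c\theta^2$, and let $[v]$ be a representative in the simplex of the cell of $v$. Choose $c$ so small that rounding both posteriors changes $\kappa$ by at most $\theta^2$. Put $A_i=[\mathbb E[V_i|Y^n]]$, so that $A^n$ is a fixed function of $Y^n$. Lemma 2 and an average over translations of the grid give a translation for which
$$\overline{\mathbb P}(A_i\ne[V_i])\le C\theta^4/\theta^2=C\theta^2.\tag{8}$$
There are at most $C\theta^{-2|\mathcal Y|}$ cells. Fano's inequality yields $H(A^n|M_\ell,S^n)\le Cn\theta$.

*Step 3 (resampling).* Keep only $(M_\ell,S^n,S'^n)$. Given these, generate $Y^n$ and $Y'^n$ from the conditional laws of the observation block at $(M_\ell,S^n)$ and $(M_\ell,S'^n)$. Couple each law to the product of its marginals by Marton's inequality, and couple the two products coordinatewise. This gives
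$$\overline{\mathbb P}(Y_i\ne Y_i')\le C(\overline{\mathbb E}\Delta_i+\theta)\le C(p+\theta).\tag{9}$$
Both blocks are encoded to $M_\ell$. Let $A^n$ and $A'^n$ be their images under the function of Step 2.

Let $B_1,\dots,B_n$ be independent Bernoulli($\alpha$) variables, where $\alpha<1/e$ will be chosen later. Let $S^*_{i,y}$ have density $w_s(y)\pi(s)$. All these variables are independent of each other and of the preceding ones. Define
$$(\tilde S_i,\tilde S_i')=\begin{cases}(S_i,S_i'),&B_i=0,\\ (S^*_{i,Y_i},S^*_{i,Y_i'}),&B_i=1.\end{cases}$$
Given $B^n$, each of $(Y^n,\tilde S^n)$ and $(Y'^n,\tilde S'^n)$ has the law of the source. In particular, $B^n$ is independent of $(Y^n,\tilde S^n)$. The constants below do not depend on $\alpha$ until it is fixed.

Let $q(a^n|m,s^n)$ be the law of $A^n$ given $(M_\ell,S^n)=(m,s^n)$. It is a ratio of sums of the products $\prod_iP_{s_i}(y_i)$. So its support does not depend on $s^n$, and $\log q$ is $C$-Lipschitz in each $s_i$. By Step 2 and (9),
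$$\begin{aligned}
H(A'^n|M_\ell,\tilde S^n)&\le-\mathbb E\log q(A'^n|M_\ell,\tilde S^n)\\
&\le-\mathbb E\log q(A'^n|M_\ell,\tilde S'^n)+C\sum_i\mathbb E|\tilde S_i-\tilde S_i'|\le Cn(\theta+\alpha p).
\end{aligned}\tag{10}$$

*Step 4 (detecting the resampled positions).* Let $T_i=\mathbf 1\{\kappa(\tilde S_i,A_i,A_i')>2\theta^2\}$. By (5) and (8),
$$\overline{\mathbb P}(T_i=1|B_i=0)\le C\theta^2 .$$
Since $w_s(y)\ge c$, the definition of $p$ and (8) give
$$\overline{\mathbb P}(T_i=1|B_i=1)\ge cp-C\theta^2 .$$
Apply the variational formula for relative entropy with the function $B_iT_i\log(1/\alpha)$. It gives
$$I(B_i;T_i)\ge\mathbb P(B_i=T_i=1)\log\frac1\alpha-\mathbb P(T_i=1).$$
The $B_i$ are independent, and $T_i$ is a function of $(A'^n,Y^n,\tilde S^n)$. Hence
$$\begin{aligned}
H(A'^n|M_\ell,\tilde S^n)&\ge I(B^n;A'^n|Y^n,\tilde S^n)=I(B^n;A'^n,Y^n,\tilde S^n)\\
&\ge\sum_iI(B_i;T_i)\ge n\Big(cp\,\alpha\log\frac1{e\alpha}-C\theta^2\Big).
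\end{aligned}$$
Together with (10), this gives $p\,\alpha\log\frac1{e\alpha}\le C_1(\theta+\alpha p)$. Fix $\alpha$ so that $\log\frac1{e\alpha}=2C_1$. Then $p\le\theta/\alpha$, and (7) proves the lemma. ∎

### C. The information revealed about the hidden variable

The next lemma is stated so that it also covers the Gaussian model $Y_\ell=S+W_\ell$, where $P_s$ is a density. Define
$$\sigma_{\ell,i}:=\nabla_s\log P_s(Y_{\ell,i})\big|_{s=S_i},\qquad\zeta_{\ell,i}:=\mathbb E[\sigma_{\ell,i}|M_\ell,S^n],\qquad J_i:=\frac1L\sum_\ell\mathbb E[\zeta_{\ell,i}\zeta_{\ell,i}^T|S^n].$$
Put $\bar\zeta_i=\frac1L\sum_\ell\zeta_{\ell,i}$. Given $S^n$, the $\zeta_{\ell,i}$ are centered and independent over $\ell$, so $\bar\zeta_i$ has covariance $J_i/L$.

**Lemma 4.** Suppose that, for some $a\in(0,1]$ and all dyadic $b\in[L^{-1/2},1]$, the following hold.

- **(H1)** $\overline{\mathbb E}_\ell|\zeta_{\ell,i}-\mathbb E[\zeta_{\ell,i}|Y_\ell^n,Z_b]|^2\le Cb^a$.
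- **(H2)** $\overline{\mathbb E}_\ell|\zeta_{\ell,i}-\mathbb E[\zeta_{\ell,i}|M,Z_b]|^2\le Cb^a$.
- **(H3)** There are variables $\sigma^*_{\ell,i}$ with $\overline{\mathbb E}_\ell|\sigma_{\ell,i}-\sigma_{\ell,i}^*|^2\le CL^{-a}$ which, given $(M_\ell,S^n)$, are independent over $i$ and have means $\zeta_{\ell,i}$.
- **(H4)** There are functions $J_i^+\succeq J_i$ of $S^n$ with $cI\preceq J_i^+\preceq CI$ and $\overline{\mathbb E}\|J_i^+-J_i\|\le CL^{-a/2}$.

Let $\Gamma_L:=h(S)+\frac12\overline{\mathbb E}\log\det(LJ_i^+/2\pi e)$. Then, for every fixed dyadic $b\le1$,
$$\frac1nI(S^n;M)\ge\Gamma_L-\frac1nH(Z_b|M)-Cb^{a/12}-o(1).\tag{11}$$

*Proof:* In Steps 1–3 we work at one scale $b\ge L^{-1/2}$ and write $Z=Z_b$. Put
$$s_i^\circ=\mathbb E[S_i|Z],\quad K_i=\mathbb E[J_i^+|Z],\quad f_{\ell,i}=\mathbb E[\zeta_{\ell,i}|Y_\ell^n,Z],\quad\hat f_{\ell,i}=\mathbb E[\zeta_{\ell,i}|M,Z].$$

*Step 1 (linearization).* Fix $\ell$ and omit it. Given $Z$, the pairs $(S_j,Y_j)$ are independent. Let $\bar P_j$ be the conditional law of $Y_j$, and let $\tilde\sigma_j=\nabla P_{s_j^\circ}/\bar P_j$, regarded as a function of $Y_j$. For $s$ in the cube $Z_{b,j}$ and in the support of $S$, Taylor's formula gives
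$$\frac{P_s}{\bar P_j}=1+\tilde\sigma_j^T(s-s_j^\circ)+O(b^2)\quad\text{in }L^2(\bar P_j).\tag{12}$$
Given $Z$, the variable $\tilde\sigma_j$ is centered, has bounded second moment, and satisfies $\mathbb E[|\tilde\sigma_j-\sigma_j|^2|Z]\le Cb^2$. In the finite model these facts follow from (A2). In the Gaussian model they follow, uniformly over the cubes, from $e^{-b^2/2}\le\bar P_j(y)/P_{s_j^\circ}(y)\le e^{b|y-s_j^\circ|}$.

By (12), conditional expectation given $S_j$ has norm at most $\min(1,Cb)$ on centered functions of $Y_j$. Expand $f_i$ in its orthogonal Hoeffding decomposition [15, Sec. 11.4] given $Z$. The constant term is zero. Conditional expectation given $S^n$ is a tensor product of the one-coordinate operators, and it preserves the orthogonality of the components. The components of degree at least two therefore contribute at most $Cb^4$ in mean square.

Apply (12) to the components of degree one. The remainders are independent and centered given $Z$, so they also contribute at most $Cb^4$. Thus
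$$\mathbb E\Big|\mathbb E[f_i|S^n]-\sum_j\mathsf A_{ij}(S_j-s_j^\circ)\Big|^2\le Cb^4,\qquad\mathsf A_{ij}:=\mathbb E[f_i\tilde\sigma_j^T|Z]=\mathbb E[\zeta_i\tilde\sigma_j^T|Z].\tag{13}$$

*Step 2 (removing the off-diagonal terms).* Stack the variables into vectors in $\mathbb R^{kn}$. We have $\mathbb E[\zeta\zeta^T|Z]\preceq\mathbb E[\sigma\sigma^T|Z]\preceq CI$ and $\mathbb E[\tilde\sigma\tilde\sigma^T|Z]\preceq CI$. Hence $\|\mathsf A\|\le C$.

Let $\mathsf B$ be $\mathsf A$ with its diagonal blocks set to zero. It is a function of $Z$, and $\|\mathsf B\|\le C$. Conditioning on $(M_\ell,S^n)$ gives
$$\mathbb E[\zeta^T\mathsf B\sigma]=\mathbb E[\zeta^T\mathsf B\zeta]=\mathbb E[\sigma^{*T}\mathsf B\sigma^*],$$
while conditioning on $S^n$ gives $\mathbb E[\sigma^T\mathsf B\sigma]=0$. The Frobenius norm of $\mathsf B$ therefore satisfies
$$\mathbb E\|\mathsf B\|_F^2=\mathbb E[\zeta^T\mathsf B\tilde\sigma]=\mathbb E[\zeta^T\mathsf B(\tilde\sigma-\sigma)]+\mathbb E[\sigma^{*T}\mathsf B\sigma^*-\sigma^T\mathsf B\sigma].$$
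By Cauchy–Schwarz and (H3), the average of this over $\ell$ is at most $Cn(b+L^{-a/2})\le Cnb^a$.

The diagonal blocks satisfy $\mathsf A_{ii}=\mathbb E[\zeta_i\zeta_i^T|Z]+O(b)$. Given $Z$, the variables $S_j-s_j^\circ$ are independent, centered, and of size $O(b)$. Put $\bar f_i=\frac1L\sum_\ell f_{\ell,i}$. Averaging (13) over $\ell$ and using (H4), we obtain
$$\overline{\mathbb E}\,\big|\mathbb E[\bar f_i|S^n]-K_i(S_i-s_i^\circ)\big|^2\le Cb^{2+a}.\tag{14}$$

*Step 3 (an estimator).* Draw $m=\lceil b^{a/2-2}\rceil$ indices $\ell_1,\dots,\ell_m$ independently and uniformly. Let $\mathcal G$ consist of these indices and the blocks $Y_{\ell_1}^n,\dots,Y_{\ell_m}^n$. For a fixed set $\mathcal P$ of encoders,
$$I(S^n;Y_{\mathcal P}^n|M,Z)\le I(S^n;Y_{\mathcal P}^n|M_{\mathcal P^c},Z)\le I(S^n;Y_{\mathcal P}^n|Z)\le Cn|\mathcal P|b^2 .$$
The first inequality holds because $M_{\mathcal P}$ is a function of $Y_{\mathcal P}^n$. The second uses conditional independence given $S^n$, and the third uses (12). Hence
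$$I(S^n;\mathcal G|M,Z)\le Cnb^{a/2}.\tag{15}$$

From $(M,Z,\mathcal G)$ one can compute
$$\Psi_i:=\frac1L\sum_\ell\hat f_{\ell,i}+\frac1m\sum_{t=1}^m(f_{\ell_t,i}-\hat f_{\ell_t,i}),\qquad\hat S_i:=s_i^\circ+K_i^{-1}\Psi_i .$$
By (H1) and (H2), the sampling error satisfies $\overline{\mathbb E}|\Psi_i-\bar f_i|^2\le Cb^a/m$. Given $S^n$, the differences $f_{\ell,i}-\zeta_{\ell,i}$ are independent over $\ell$, so (H1) also gives
$$\overline{\mathbb E}\,\big|\bar f_i-\mathbb E[\bar f_i|S^n]-\bar\zeta_i\big|^2\le Cb^a/L .$$
Combining these bounds with (14), we get
$$\hat S_i-S_i=K_i^{-1}\bar\zeta_i+\eta_i,\qquad\overline{\mathbb E}|\eta_i|^2\le Cb^{2+a/2}.\tag{16}$$

*Step 4 (halving the scale).* By (16), $\overline{\mathbb E}|\hat S_i-S_i|^2\le Cb^2u$, where $u=b^{a/2}+1/(Lb^2)$. The probability that $S_i$ lies within $bu^{1/3}$ of a face of the grid of side $b/2$ is at most $Cu^{1/3}$. By Markov's inequality, $\hat S_i$ identifies the correct one of the $2^k$ subcubes except with average probability $Cu^{1/3}$. Fano's inequality and (15) give
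$$\frac1nH(Z_{b/2}|M,Z_b)\le C\big(b^{a/12}+(Lb^2)^{-1/6}\big).$$
Let $b_*$ be a dyadic number of order $L^{-1/2}\log L$. Summing over the scales from a fixed $b$ down to $b_*$ yields
$$\frac1nH(Z_{b_*}|M)\le\frac1nH(Z_b|M)+Cb^{a/12}+o(1).\tag{17}$$

*Step 5 (the last scale).* Apply (15) and (16) at $b_*$, where $L\,\overline{\mathbb E}|\eta_i|^2\to0$. Let $\Sigma_i$ be the second-moment matrix of $\hat S_i-S_i$ given $Z_{b_*}$. Since $\mathbb E[\bar\zeta_i\bar\zeta_i^T|Z_{b_*}]\preceq K_i/L$, we have $\overline{\mathbb E}\,\mathrm{tr}(LK_i\Sigma_i)\le k+o(1)$. Consequently $\overline{\mathbb E}\log\det(LK_i\Sigma_i)\le o(1)$. The Gaussian maximum-entropy bound gives
$$\frac1nh(S^n|M,Z_{b_*})\le\frac1n\sum_ih(\hat S_i-S_i|Z_{b_*})+o(1)\le-\frac12\overline{\mathbb E}\log\det\frac{LK_i}{2\pi e}+o(1).$$
By concavity of $\log\det$, the last bound remains valid with $J_i^+$ in place of $K_i$. Now (11) follows from (17) and the identity $h(S^n|M)=H(Z_{b_*}|M)+h(S^n|M,Z_{b_*})$. ∎

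### D. Completion of the proof

We verify (H1)–(H4) with $a=1/12$. In the finite model, $\zeta_{\ell,i}=\zeta(S_i,V_{\ell,i})$ with $\zeta$ Lipschitz, and $J_i=J_{\nu_i}(S_i)$. Also $\epsilon\le CL^{-1/3}\le Cb^{2/3}$.

- By Lemma 2, the left side of (H1) is at most $C(\epsilon+b^2)$.
- By Lemma 3 and concavity, the left side of (H2) is at most $C(\epsilon+b)^{1/8}$.
- For (H3), use Marton's inequality to couple $Y_\ell^n$ with a block of conditional law $\prod_iV_{\ell,i}^{S_i}$, and let $\sigma_{\ell,i}^*$ be the scores of that block. The mean squared difference is at most $C\sqrt\epsilon$.
- For (H4), take $J_i^+=J_{\nu_i}^+(S_i)$. By Markov's inequality, it differs from $J_i$ with average probability at most $\epsilon/\epsilon_0$.

Thus (11) holds for every efficient sequence.

Next we extract a Berger–Tung scheme from the code. Take $i$ uniform, $Q=(i,S^{\setminus i})$, and $U_\ell=M_\ell$. Given $Q$, the observations at times other than $i$ are independent across encoders and independent of the source at time $i$. So each $U_\ell$ is generated separately from $(Y_{\ell,i},Q)$, and the decoder of the code attains distortion $D_L$. By (3), Lemma 1(2) and (11),
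$$\overline{\mathcal R}_L(D_L)-R_L\le\frac1n\sum_iI(S_i;M|S^{\setminus i})-\frac1nI(S^n;M)\le\frac1nH(Z_b|M)+Cb^{a/12}+o(1).\tag{18}$$

For large $L$, Lemma 1(1) shows that the convex function $\overline{\mathcal R}_L$ is finite near $D$, hence continuous there. We can therefore choose an efficient sequence with $R_L\le\mathcal R_L(D)+o(1)$ and $\overline{\mathcal R}_L(D_L)\ge\overline{\mathcal R}_L(D)-o(1)$. Since $H(Z_1)\le Cn$, taking $b=1$ in (18), and in (4) with (11), proves part 1.

For part 2, it suffices to show that, for each fixed $b$,
$$\limsup_{L\to\infty}\frac1nH(Z_b|M)\le\log N(D),\tag{19}$$
and then let $b\to0$ in (18).

Take $i$ uniform. Let $\Lambda_L$ be the empirical law of $(V_{\ell,i},\hat X_{\ell,i})_{\ell\le L}$, and let $\lambda_L$ be its second marginal. By compactness, every subsequence has a further subsequence along which $(S_i,\nu_i,\Lambda_L)$ converges in law to some $(S,\nu,\Lambda)$. Since $\epsilon\to0$, almost surely $\nu$ is optimal and $\int\mathrm{reg}(S,v,\hat x)\,d\Lambda=0$.

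Given $(i,S^n)$, the $V_{\ell,i}$ are independent, with average law $\langle v,w_{S_i}\rangle\nu_i(dv)$. By Chebyshev's inequality, the first marginal of $\Lambda$ is $\langle v,w_S\rangle\nu(dv)$. Its second marginal $\lambda$ thus lies in $\mathcal Q(S)$. So, given $\lambda$, the cube containing $S$ has entropy at most $\log N(D)$.

For any $\iota>0$, we can replace $\lambda$ by its cell $[\lambda]$ in a finite partition into continuity sets, increasing this entropy by at most $\iota$. The joint law of $(Z_{b,i},[\lambda_L])$ then converges. Since $\lambda_L$ is a function of $(i,M)$, we have $\frac1nH(Z_b|M)\le H(Z_{b,i}\mid[\lambda_L])$. This proves (19), and with it Theorem 1. ∎

## V. Proof of Theorem 2

In both parts, $D$ is regular, $N(D)=1$, and the optimal channel $\nu^*$ is unique. For part 1 this is Proposition 1(3). The channel $\nu^*$ attains $R_{\rm WZ}(D)$ with distortion $D$, and it has finite support by Carathéodory's theorem.

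For an efficient sequence, compactness gives $\nu_i\to\nu^*$ in probability, so $\Gamma_L=\Gamma_L^*+o(1)$. By (4), (11) and (19),
$$R_L\ge LR_{\rm WZ}(D)+\Gamma_L^*+\mu\sum_\ell\overline{\mathbb E}\,\mathrm{reg}(S_i,V_{\ell,i},\hat X_{\ell,i})-o(1).\tag{20}$$
On the other hand, if all encoders use $\nu^*$, Lemma 1(2) bounds the Berger–Tung rate by $LR_{\rm WZ}(D)+\Gamma_L^*+o(1)$. In part 1 the best reconstruction does not need $S$, so this scheme has distortion $D$. This proves part 1.

For part 2, we have $\mathrm{reg}=|g(s,v)-\hat x|^2$. Put $\gamma=\mathbb E\,\mathrm{tr}(G(S)J(S)^{-1})$.

*Lower bound.* We use the integration-by-parts argument behind the van Trees inequality [20]. Given $(M,S^{\setminus i})$, the density of $S_i$ has score $\psi_i=L\bar\zeta_i+\nabla\log\pi(S_i)$. Write $g_\ell=g(\cdot,V_{\ell,i})$ and
$$\Omega_\ell=(\nabla g_\ell)J^{-1},\qquad\chi_\ell=(\Omega_\ell\psi_i+\mathrm{div}\,\Omega_\ell)/L,$$
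with all functions evaluated at $S_i$ and the divergence taken row by row. Integration by parts gives
$$\mathbb E[(g_\ell-\hat X_{\ell,i})^T\chi_\ell]=-\frac1L\mathbb E\,\mathrm{tr}(\nabla g_\ell^T\nabla g_\ell J^{-1}).$$
Put $\hat G_i=\frac1L\sum_\ell\nabla g_\ell^T\nabla g_\ell$. Expand $|g_\ell-\hat X_{\ell,i}+\chi_\ell|^2\ge0$ and sum over $\ell$ to get
$$\sum_\ell\overline{\mathbb E}|g_\ell-\hat X_{\ell,i}|^2\ge2\,\overline{\mathbb E}\,\mathrm{tr}(\hat G_iJ^{-1})-L\,\overline{\mathbb E}\big[\bar\zeta_i^TJ^{-1}\hat G_iJ^{-1}\bar\zeta_i\big]-O(L^{-1/2}).$$
The matrices $\hat G_i-G(S_i)$ and $J_i-J(S_i)$ are bounded and tend to zero in probability. Also $L^2\mathbb E|\bar\zeta_i|^4\le C$. The right side therefore tends to $2\gamma-\gamma=\gamma$. With (20), this is the lower bound in (1).

*Upper bound.* Let all encoders use $\nu^*$. The output law is an injective function of $s$ with nonsingular Fisher matrix. Hence the minimum-distance estimate $\tilde S\in\Theta$, computed from the type of $(V_1,\dots,V_L)$, satisfies $\mathbb E|\tilde S-S|^4=O(L^{-2})$. Form the one-step estimate
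$$\hat S=\tilde S+J(\tilde S)^{-1}\frac1L\sum_\ell\zeta(\tilde S,V_\ell).$$
Taylor's formula and $\mathbb E[\nabla_s\zeta(S,V)|S]=-J(S)$ give
$$\hat S-S=J(S)^{-1}\frac1L\sum_\ell\zeta(S,V_\ell)+o(L^{-1/2})\quad\text{in }L^2.$$
Let $\hat X_\ell$ be the projection of $g(\tilde S,V_\ell)+\nabla g(\tilde S,V_\ell)(\hat S-\tilde S)$ onto $\hat{\mathcal X}$. The resulting distortion is at most $D+(\gamma+o(1))/L$.

Fix a small $\iota>0$. For a fraction $(\gamma+o(1))/(L\iota)$ of the time, use instead the scheme of Lemma 1(1) at distortion $D-\iota$. This restores the distortion to $D$ and adds at most
$$\gamma\,\frac{R_{\rm WZ}(D-\iota)-R_{\rm WZ}(D)}\iota+o(1)$$
to the rate bound. Letting $\iota\downarrow0$ gives $\mu\gamma$. ∎

## VI. Proof of Theorem 3

The functions $\beta$ and $\Phi$ in Example 1 are the same as for Hamming reproduction of $Y$. By Proposition 1(3) and symmetry, every small $D$ is regular, and the unique optimal channel is $U=Y\oplus E$ with $E\sim\mathrm{Bernoulli}(D)$. The law of the reconstruction $U\oplus\mathbf 1\{s>1/2\}$ determines exactly the pair $\{s,1-s\}$. So $N(D)=2$.

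Let $I_L=I(Y_1,\dots,Y_L;U^L)$ for this channel. Lemma 1(2) gives $I_L\le LR_{\rm WZ}(D)+\Gamma_L^*+o(1)$.

*Lower bound on $\overline{\mathcal R}_L$.* Take Berger–Tung schemes with rates $\overline{\mathcal R}_L(D)+o(1)$. By Lemma 1(1), their average test channel given $Q$ has mean excess $o(1)$, so it converges in probability to the optimal channel. The fraction of encoders whose posterior favors the letter $1$ therefore converges in probability to $D+(1-2D)S$. Thus $S$ can be estimated consistently from $Q$ and the auxiliary variables.

Apply the Berger–Tung theorem with the error of this estimate as a second distortion measure. We obtain efficient codes of rate $\overline{\mathcal R}_L(D)+o(1)$ with $\frac1nH(Z_b|M)\to0$ for every fixed $b$. By (4) and (11),
$$\overline{\mathcal R}_L(D)\ge LR_{\rm WZ}(D)+\Gamma_L^*-o(1)\ge I_L-o(1).\tag{21}$$

*Upper bound on $\mathcal R_L$.* We combine linear quantization with Körner–Marton coding, in the manner of [9], [10]. Linear codes attain the rate-distortion function of a uniform bit [21]. So, for every $\iota>0$, there is a linear code $\mathcal C\subset\mathbb F_2^m$ with $e^{mr}$ cosets, where $r\ge h_2(D)-\iota$, whose coset leaders have mean weight at most $m(D+\iota)$.

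Let $T=(T_1,\dots,T_L)$ be public independent uniform dithers. Encoder $\ell$ finds the leader $E_\ell^m$ of the coset of $Y_\ell^m\oplus T_\ell$ and forms $U_\ell^m=Y_\ell^m\oplus E_\ell^m\in T_\ell+\mathcal C$. The leaders are i.i.d., uniform, and independent of the source.

The decoder recovers $\Delta_\ell=U_\ell^m\oplus U_1^m$ successively for $\ell=2,\dots,L$. Over many blocks, each encoder sends an initial segment of a common random linear hash of its quantized sequence. Random linear hashes attain the conditional entropy when side information is available at the decoder [22]. Thus encoder $\ell\ge2$ needs $H(\Delta_\ell|T,\Delta_2,\dots,\Delta_{\ell-1})$ nats per block. Encoder 1 needs the largest of these rates, which is $H(\Delta_2|T)$.

The dithers determine the cosets of $\Delta_2,\dots,\Delta_L$, and these cosets are independent and uniform. The sum rate per symbol is therefore at most
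$$\frac1m\big[H(\Delta_2,\dots,\Delta_L)+H(\Delta_2)\big]-Lr .$$
Let $q_t$ be the mean of the $t$th bit of a leader. The average of $q_t$ is at most $D+\iota$, and the average of $h_2(q_t)$ is at least $h_2(D)-\iota$. By strict concavity, the empirical law of the $q_t$ concentrates at $D$ as $\iota\to0$. Subadditivity of entropy then bounds the limiting rate by
$$H(U_2\oplus U_1,\dots,U_L\oplus U_1)+H(U_2\oplus U_1)-Lh_2(D)=I_L-\log2+H(U_1\oplus U_2).$$
The equality holds because the law of $U^L$ is invariant under flipping all bits.

At each position, the majority of the differences estimates $U_1\oplus\mathbf 1\{S>1/2\}$. As $\iota\to0$, its average error probability is at most $Ce^{-cL}$, since $2p+D<1/2$. Adding this estimate to the differences gives distortion at most $D+Ce^{-cL}$. The dithers and hashes can be fixed by averaging. Time-sharing as in Section V removes the excess distortion at cost $o(1)$.

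Since $\mathbb P(U_1\ne U_2)\le4p+2D<1/2$ for small $D$, we conclude that
$$\mathcal R_L(D)\le I_L-\log2+h_2(4p+2D)+o(1).$$
Together with (21), this proves the theorem. ∎

## VII. Proof of Theorem 4

Work in the normalized model $Y_\ell=S+W_\ell$. Take codes with rate at most $\mathcal R_L(D)+o(1)$ and distortion at most $\delta+o(1/L)$. Here $\sigma_{\ell,i}=W_{\ell,i}$. Redefine
$$\tau_\ell=\frac1n\mathbb E\,\mathrm{KL}\big(P_{W_\ell^n|M_\ell,S^n}\,\big\|\,\mathcal N(\zeta_\ell^n,\delta I)\big),\qquad\varrho=\overline{\mathbb E}_\ell(\xi S_i+\zeta_{\ell,i}-\hat X_{\ell,i})^2,\qquad\epsilon=\frac1L\sum_\ell\tau_\ell+\frac\varrho{2\delta}.$$
Expanding the divergence gives
$$\tau_\ell=\frac1nH(M_\ell|S^n)-\frac12\log\frac e\delta+\frac1{2\delta}\overline{\mathbb E}(W_{\ell,i}-\zeta_{\ell,i})^2 .$$
The distortion equals $\overline{\mathbb E}_\ell(W_{\ell,i}-\zeta_{\ell,i})^2+\varrho$. Hence
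$$\mathcal R_L(D)\ge\frac L2\log\frac1\delta+\frac1nI(S^n;M)+L\epsilon-o(1).\tag{22}$$
By (2), $\epsilon=O(L^{-1}\log L)$. We now check the hypotheses of Lemma 4 with $a=1/2$.

For (H1), let $S''^n$ be a conditionally independent copy of $S^n$ given $(Y_\ell^n,Z_b)$. The mean divergence of $P_{Y_\ell^n|M_\ell,S^n,S''^n}$ from $\mathcal N(S^n+\zeta_\ell^n,\delta I)$ is
$$n\tau_\ell+I(Y_\ell^n;S''^n|M_\ell,S^n)\le n\tau_\ell+I(Y_\ell^n;S''^n|Z_b)\le n(\tau_\ell+Cb^2).$$
By Talagrand's inequality, $S_i+\zeta_{\ell,i}$ is within $C(\tau_\ell+b^2)$ of $\mathbb E[Y_{\ell,i}|M_\ell,S^n,S''^n]$ in average mean square. By symmetry, the same holds for the copy $S_i''+\zeta_{\ell,i}''$. Since $|S_i-S_i''|\le b$, (H1) follows.

For (H2), estimate $\zeta_{\ell,i}$ by $\hat X_{\ell,i}-\xi s_i^\circ$. The mean squared error is at most $C(\epsilon+b^2)$.

Talagrand's inequality gives (H3), with $\sigma_\ell^{*n}$ conditionally distributed as $\mathcal N(\zeta_\ell^n,\delta I)$. This coupling and the identity $\mathbb E[\zeta_{\ell,i}^2|S^n]=1-\mathbb E[(W_{\ell,i}-\zeta_{\ell,i})^2|S^n]$ give $\overline{\mathbb E}|J_i-(1-\delta)|\le C\sqrt\epsilon$. So (H4) holds with $J_i^+=\max(J_i,1-\delta)$, and
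$$\Gamma_L=\frac12\log\big(L\sigma_S^2(1-\delta)\big)+o(1).$$
Since $H(Z_1)\le Cn$, equations (2), (11) and (22) show that the gap is bounded for every $\xi\ge0$.

Now let $\xi>0$, and put $\bar X_i=\frac1L\sum_\ell\hat X_{\ell,i}$. By Jensen's inequality,
$$\overline{\mathbb E}(\xi S_i+\bar\zeta_i-\bar X_i)^2\le\varrho\to0.$$
Thus $\bar X_i/\xi$ estimates $S_i$ consistently in mean square. For fixed $b$, the difference between their cube indices is an integer variable whose second moment tends to zero. Its entropy also tends to zero, so $\frac1nH(Z_b|M)\to0$.

It remains to bound $\varrho$ from below. The variable $\sum_\ell W_{\ell,i}-S_i/\sigma_S^2$ is uncorrelated with all observations, hence independent of them. Its conditional mean given $(M,S^n)$ is $\psi_i=L\bar\zeta_i-S_i/\sigma_S^2$. Therefore $\mathbb E[\psi_i|M]=0$, and
$$\overline{\mathbb E}[\psi_i(\xi S_i+\bar\zeta_i-\bar X_i)]=\overline{\mathbb E}J_i-\xi,\qquad\overline{\mathbb E}\psi_i^2=L\,\overline{\mathbb E}J_i+\sigma_S^{-2}.$$
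Cauchy–Schwarz gives $L\varrho\ge(1-\delta-\xi)^2/(1-\delta)-o(1)$. Substitute this and (11) into (22), and let $b\to0$. The resulting lower bound equals (2) up to $o(1)$. ∎

## VIII. Conclusion

For exchangeable sources satisfying (A1)–(A3), and at regular distortion levels, no code saves more than a bounded total rate over Berger–Tung coding as the number of encoders grows. A saving can persist only if different values of the hidden variable can produce the same reconstruction statistics, and Example 1 shows that it sometimes does. The same method removes the asymptotic gap in the Gaussian model of [1] when the signals are positively correlated. We have not treated nonregular levels, found the exact limiting gap when $N(D)>1$, or shown that the gap is zero at any finite $L$.

## Appendix A: Proof of Proposition 1

1) For binary $\mathcal Y$, (A2) forces $k=1$ and $P_s'(1)=-P_s'(0)\ne0$. So $\zeta(s,v)=0$ only for $v=P_Y$, and $J_\nu(s)=0$ only for the trivial channel. If that channel is optimal, the supporting line of $R_{\rm WZ}$ at $D$ passes through $(d_{\max},0)$. Then $R_{\rm WZ}$ is affine on $[D,d_{\max}]$.

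2) The function $\mathsf d(v)-\sum_yv(y)\mathsf d(e_y)$ is concave and nonnegative. By the hypothesis, it vanishes only at the vertices. Hence channels with distortion tending to $d_{\min}$ converge to the noiseless channel, and $R_{\rm WZ}(D)\to H(Y|S)$ as $D\downarrow d_{\min}$.

For small $t$, the channel with mass $P_Y(y)$ at $(1-t)e_y+tP_Y$ has distortion at most $d_{\min}+Ct$ and rate at most $H(Y|S)-ct\log(1/t)$. Therefore $\mu\to\infty$ as $D\downarrow d_{\min}$. Every optimal channel satisfies $\mu(\mathbb E\,\mathsf d(V)-d_{\min})\le H(Y|S)$. So all optimal channels approach the noiseless channel, whose Fisher matrix is nonsingular on $\Theta$.

3) Regularity follows from part 2. Let $\varphi\le\Phi$ be an affine function that supports the lower convex envelope of $\Phi$ at $P_Y$. Optimal channels are supported on the contact set $\{\Phi=\varphi\}$. On this set,
$$\mu\,\mathsf d(v)\le\varphi(v)\le\max_y\mathsf r(e_y).$$
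For large $\mu$, every contact point is therefore close to a vertex.

Near $e_y$, the reconstruction $y$ is the unique best one for all $s$. There $\mathsf d$ is linear, and $\Phi$ is strictly convex by (6). So there is at most one contact point near each vertex. The mean constraint forces exactly one, $v_y$, near each $e_y$. These points are linearly independent, so their weights are unique and positive. Given $S=s$, the reconstruction equals $y$ with probability $\nu(\{v_y\})\langle v_y,w_s\rangle$. These probabilities determine $w_s$, and hence $s$.

4) Every law in $\mathcal Q(s)$ has mean $\sum_yP_s(y)x(s,y)$. ∎

## Appendix B: Proof of Lemma 1

1) Let $m=\lceil L^{2/3}\rceil$ encoders use $U_\ell=Y_\ell$. By (A2) and compactness, $\|P_s-P_{s'}\|\ge c|s-s'|$ on $\Theta$. The minimum-distance estimate from these $m$ observations thus satisfies $\mathbb E|\hat S-S|\le C/\sqrt m$. Using the best reconstruction for $(\hat S,V_\ell)$ incurs mean regret at most $C_2/\sqrt m$.

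Let the other encoders use a channel attaining $R_{\rm WZ}(D-C_2/\sqrt m)$. For large $L$, the distortion is then at most $D$. The rate is
$$I(S;U^L)+\sum_\ell I(Y_\ell;U_\ell|S)\le|\mathcal Y|\log(L+1)+m\log|\mathcal Y|+LR_{\rm WZ}(D-C_2/\sqrt m),$$
because the type of the observations is sufficient for $S$. Since $R_{\rm WZ}$ is Lipschitz near $D$, this is $LR_{\rm WZ}(D)+O(L^{2/3})$.

2) This is a localized form of Efroimovich's inequality [23]. Let $T=S+t^{-1/2}W$, with $W$ an independent standard Gaussian vector. Let $\mathsf J(T)$ be the Fisher matrix of the density of $S$ given $T$. Then $\mathbb E\,\mathrm{tr}\,\mathsf J(T)\le C+kt$.

Given $T$, the Fisher matrix of the density of $S$ given $(T,U^L)$ has mean $\mathsf J(T)+L\,\mathbb E[J_\nu(S)|T]$. By Stam's and Jensen's inequalities,
$$h(S|U^L)\ge h(S|U^L,T)\ge-\frac12\mathbb E\log\det\frac{\mathsf J(T)+L\,\mathbb E[J_\nu^+(S)|T]}{2\pi e}.$$
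The matrix $J_\nu^+$ is Lipschitz and satisfies $J_\nu^+\succeq c_0I$. Replacing the numerator by $LJ_\nu^+(S)$ therefore changes the right side by at most $C(t/L+t^{-1/2})$ for $t\ge1$. Take $t=L^{2/3}$. ∎
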